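\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\EE{\mathbb{E}} \def\PP{\mathbb{P}} \def\RR{\mathbb{R}}
\def\cD{\mathcal{D}} \def\cF{\mathcal{F}} \def\cS{\mathcal{S}}
\def\bx{\mathbf{x}} \def\bb{\mathbf{b}} \def\be{\mathbf{e}} \def\bs{\mathbf{s}}
\def\bt{\mathbf{t}} \def\bv{\mathbf{v}} \def\bm{\mathbf{m}} \def\bw{\mathbf{w}}
\def\bA{\mathbf{A}} \def\bG{\mathbf{G}} \def\bI{\mathbf{I}} \def\bK{\mathbf{K}}
\def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}} \def\bV{\mathbf{V}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}} \def\hb{\widehat{\boldsymbol{\beta}}}
\def\btheta{\boldsymbol{\theta}} \def\bTheta{\boldsymbol{\Theta}}
\def\bSigma{\boldsymbol{\Sigma}} \def\bDelta{\boldsymbol{\Delta}}
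\def\bxi{\boldsymbol{\xi}} \def\bXi{\boldsymbol{\Xi}} \def\bzeta{\boldsymbol{\zeta}}
\def\LO{{\rm LO}} \def\OO{{\rm OO}} \def\PLO{{\rm PLO}} \def\CV{{\rm CV}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Estimating the Out-of-sample Risk of Convex Regularized Estimators under Arbitrary Feature Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-dimensional theory of leave-one-out cross-validation ($\LO$) for general convex losses and penalties requires the features to have no dominant direction. This excludes an intercept, a latent factor and a decaying spectrum. We show that the out-of-sample risk can be estimated without any such requirement. Our estimate, projected leave-one-out, uses the leave-one-out fits but keeps the full-data fit along the leading principal components. For bounded error functions and a fixed ridge term, it is consistent uniformly over all dimensions, all convex penalties and constraints, and all data distributions that satisfy a moment bound. The loss need not be differentiable. The modification is needed: with one intercept, $\LO$ and $K$-fold cross-validation for every $K$ can be inconsistent. For bounded features with $k$ large eigenvalues the mean squared error is $k/n$ up to logarithms, and for $k\lesssim n^{1/5}$ we prove a matching lower bound for all risk estimates. Finally, a regular design is no substitute for convexity. In the proportional regime with well-conditioned Gaussian features of unknown covariance, there is an estimator whose risk no method estimates consistently.
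\end{abstract}

\section{Introduction}
\subsection{Main goal}
\citet{zou24} proved that $\LO$ estimates the out-of-sample risk ($\OO$) with mean squared error $O(1/n)$ for essentially every convex penalty and constraint, provided that a ridge term is present. Their theorem has two main hypotheses. One concerns the estimator, which solves a strongly convex problem. The other concerns the features, which are Gaussian with all eigenvalues of order $1/n$. The statistician can enforce the first but not the second.

We determine which of the two makes risk estimation possible. Strong convexity suffices for arbitrary features, although ordinary cross-validation then has to be modified. The hypothesis on the features does not suffice for arbitrary estimators, whatever method is used.

\subsection{Problem statement and related work}
Let $\cD=\{(y_i,\bx_i)\}_{i=1}^n$ be i.i.d.\ with $\bx_i\in\RR^p$, and let $(y_0,\bx_0)$ be an independent copy. No model relates $y_i$ to $\bx_i$. For $I\subset[n]$, the regularized empirical risk minimizer (R-ERM) without the observations in $I$ is
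\begin{equation}\label{eq:erm}
\hb_{/I}:=\argmin_{\bbeta\in\bTheta}h_{/I}(\bbeta),\qquad
h_{/I}(\bbeta):=\sum_{j\notin I}\ell(y_j,\bx_j^\top\bbeta)+r_0(\bbeta)+\mu\|\bbeta\|^2 .
\end{equation}
Write $\hb=\hb_{/\emptyset}$ and $\hb_{/i}=\hb_{/\{i\}}$. Given an error function $\phi$, put
\[
\OO:=\EE[\phi(y_0,\bx_0^\top\hb)\mid\cD],\qquad
\LO:=\frac1n\sum_{i=1}^n\phi(y_i,\bx_i^\top\hb_{/i}).
\]
We work at the scale where $\|\bx_i\|$ and $\mu$ are of order one. Each observation can then move its own fitted value by a constant, so the training error is in general inconsistent. Uniform convergence and uniform stability \citep{be02} both give bounds of constant order. A support vector machine with a fixed cost parameter is at this scale.

\citet{rad20} proved that $\LO$ is nevertheless accurate for smooth penalties, and \citet{zou24} allowed non-differentiable penalties and constraints. \citet{zou26} found the rates of $K$-fold cross-validation for smooth problems. All three need the features, or the gradients of the error function, to have a second moment matrix of spectral norm $O(1/n)$. A related line of work shows that single-fit formulas approximate $\LO$ for non-differentiable penalties \citep{bellec25,bellec26,lin26}. It does not help when $\LO$ itself is wrong.

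Whether the risk can be estimated at all was studied by \citet{gastpar24a,gastpar24b}, who constructed inestimable algorithms for noiseless classification. \citet{feldman26} estimate the probability of an arbitrary data-dependent event, with a sample size that grows with the cardinality of the domain. To our knowledge, no earlier risk estimate for the class \eqref{eq:erm} is known to be consistent for arbitrary features, and no earlier result rules out consistency in the noisy Gaussian linear model.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\ell_j(\bbeta)=\ell(y_j,\bx_j^\top\bbeta)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\bSigma:=\EE\,\bx_0\bx_0^\top$ is not centered. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>p$. The right derivative of $\phi(y,\cdot)$ is $\dot\phi$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Appendix~\ref{app:gauss}, where they may depend on $n/p$. For convenience $n\ge4$ is even.

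\subsection{Organization of our paper}
Section~\ref{sec:main} gives the assumptions, the estimate and four theorems. Section~\ref{sec:proofs} explains the methods and proves the main theorem. Section~\ref{sec:conc} concludes. The Appendix contains the remaining proofs.

\section{Main result}\label{sec:main}
\subsection{Assumptions}
\begin{enumerate}
\item[A1] $\bTheta\subset\RR^p$ is closed and convex and contains $\bzero$. The function $r_0:\RR^p\to\RR$ is convex and minimized at $\bzero$, and $\mu>0$.
\item[A2] $\EE\|\bx_0\|^2\le1$. The number $R\ge1$ is chosen so that
\[
\EE\big[\|\bx_0\|^2\,1\{\|\bx_0\|>R\}\big]\le\tau:=R^2\log(n)/n .
\]
\item[A3] $\ell(y,\cdot)$ is non-negative and convex, and $\EE\ell(y_0,0)\le1$. Either $\ell(y,\cdot)$ is $1$-Lipschitz for all $y$, or $\sqrt{\ell(y,\cdot)}$ is $1$-Lipschitz for all $y$ and $\|\bx_0\|\le1$.
\item[A4] For all $y$, the function $\phi(y,\cdot)$ is absolutely continuous. Both it and $\dot\phi(y,\cdot)$ are bounded by $B$ and have total variation at most $B$.
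\end{enumerate}

\subsection{Discussion of Assumptions}
Assumption A1 covers the generalized LASSO, the group LASSO and the nuclear norm, as well as positivity, monotonicity and semidefinite constraints. The ridge term is the one used by \citet{zou24}, where $\mu=\lambda\eta$.

Assumption A2 only fixes a scale and a truncation level. One may take $R=1$ if $\|\bx_0\|\le1$, $R^2=C\log n$ for Gaussian features, and $R=n^{1/4}$ if $\EE\|\bx_0\|^4\le1$. The coordinates may be discrete and dependent, and $p$ is unrestricted.

Assumption A3 includes the hinge, quantile, absolute, Huber, logistic and square losses. The constants equal to one in A2 and A3 are normalizations, which can be arranged by rescaling $\mu$ and $r_0$.

Assumption A4 holds when any of these losses is truncated at a fixed level. It also holds for the ramp loss and for continuous piecewise linear approximations of $1\{|y-z|\le t\}$. Boundedness of $\phi$ is our substitute for tail conditions on the predictions.

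\subsection{Main theorem}
Split $[n]$ into two fixed halves. For a half $H$, let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of
\[
\widehat\bSigma_H:=\frac2n\sum_{j\in H}\bx_j\bx_j^\top1\{\|\bx_j\|\le R\}.
\]
Let $\hat k$ be the smallest minimizer of $(k+1)(\hat\lambda_{k+1}+\tau)$ over $k\ge0$, and let $\bP_H$ be the orthogonal projection onto the first $\hat k$ eigenvectors. With $H(i)$ denoting the half that does not contain $i$, the \emph{projected leave-one-out} estimate is
\[
\PLO:=\frac1n\sum_{i=1}^n\phi\Big(y_i,\ \bx_i^\top\big\{\hb_{/i}+\bP_{H(i)}(\hb-\hb_{/i})\big\}\Big).
\]
It needs no fits beyond $\hb$ and those of $\LO$. The split is used only to compute the projections.

\begin{theorem}\label{thm:main}
Let $\delta:=\min_{k\ge0}(k+1)(\lambda_{k+1}+\tau)$. Under Assumptions A1--A4, there is a constant $C_\mu$, depending only on $\mu$, such that
\[
\EE(\PLO-\OO)^2\le C_\mu B^2\,\delta\log^2(2+1/\delta).
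\]
Moreover, if $\tau<1$ then $\delta\le2/\log(1/\tau)$ for every distribution.
\end{theorem}

\begin{remark}
Take $R=n^{1/4}$. Uniformly over $p$, $\bTheta$, $r_0$ and all distributions with $\EE\|\bx_0\|^4\le1$ that satisfy A3,
\[
\EE(\PLO-\OO)^2=O\big((\log\log n)^2/\log n\big).
\]
\end{remark}

\begin{remark}
The estimate adapts to the spectrum. Let $R=1$. If at most $k$ eigenvalues exceed $C/n$, the bound is $O((k+1)\log^3(n)/n)$. If $\lambda_j\le j^{-a}$ with $a>1$, it is $n^{-(a-1)/a}$ up to logarithms. The case $k=0$ gives the rate of \citet{zou24} up to logarithms. Their theorem also allows polynomially growing $\ell$ and $\phi$, so it is not a special case of ours.
\end{remark}

Ordinary cross-validation has no such guarantee. For a fixed partition of $[n]$ into at least two folds $I$, let $\CV:=n^{-1}\sum_I\sum_{i\in I}\phi(y_i,\bx_i^\top\hb_{/I})$. In the next two theorems,
\begin{equation}\label{eq:setting}
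y\in\{\pm1\},\quad \ell(y,z)=|y-z|,\quad \phi=\min(\ell,2),\quad \bTheta=[-1,1]^p,\quad \mu=1/16,
\end{equation}
and A1--A4 hold with $R=1$ and $B=4$.

\begin{theorem}\label{thm:cv}
For every even $q$ there are a penalty $r_0$ and a distribution in dimension $p=q+1$, with $\lambda_2\le1/q$, such that for every $n\le\sqrt{q/10}$ and every partition,
\[
\PP(|\CV-\OO|\ge1/60)\ge0.45 .
\]
\end{theorem}

The one large eigenvalue in this example comes from an intercept, and $\PLO$ has mean squared error $O(\log^3(n)/n)$. The same penalty works for all $n$ in the stated range, so the failure is not caused by an unlucky sample size.

In the following lower bounds, a \emph{risk estimate} $T$ is any function of $\cD$. It may be designed with full knowledge of the estimator and of the family of distributions.

\begin{theorem}\label{thm:minimax}
There is $c>0$ with the following property. If $1\le k\le cn^{1/5}$, there are a dimension $p$, a penalty $r_0$ and a family $\mathcal P$ of distributions with $\lambda_{k+1}\le1/n$ such that every risk estimate satisfies
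\[
\sup_{\mathcal P}\PP\big(|T-\OO|\ge c\sqrt{k/n}\big)\ge1/4 .
\]
\end{theorem}

Thus $\PLO$ is minimax optimal up to logarithms on these classes, and no method attains the rate $1/n$ for arbitrary features. Our last theorem keeps the Gaussian design of \citet{zou24} and removes the restriction on the estimator.

\begin{theorem}\label{thm:gauss}
Let $n/p=\gamma_0\in(0,\infty)$ with $p$ even, and let $\phi(y,z)=(y-z)^2$. There are $c,C>0$, depending only on $\gamma_0$, such that for all large $n$ some estimator $\hb(\cD)$ with $\|\hb\|^2\le Cp$ has the following property. For every risk estimate $T$ there is a matrix $\bSigma$ with $\frac1{16p}\bI\preceq\bSigma\preceq\frac{16}p\bI$ such that
\[
\PP(|T-\OO|\ge c)\ge c
\]
when $\bx_i\sim N(\bzero,\bSigma)$ and $y_i\sim N(0,1)$ are independent.
\end{theorem}

\begin{remark}
The last three theorems are worst-case statements. Their penalties and estimators are built for the purpose, and the dimension in Theorem~\ref{thm:minimax} is very large. The estimator in Theorem~\ref{thm:gauss} is not an R-ERM.
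\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Main challenges and novel techniques}
The argument of \citet{zou24} combines $\|\hb-\hb_{/i}\|=O(1)$ with $\|\bSigma\|=O(1/n)$ to show that deleting an observation hardly changes the prediction at a new point. Along an eigenvector with a large eigenvalue, this can fail.

\begin{enumerate}
\item \emph{Splitting the spectrum.} We regard the component of $\hb$ along the first $k$ eigenvectors as an arbitrary parameter and control the leave-one-out error uniformly in it. The remaining component is stable. Such splits are familiar from the analysis of interpolating least squares \citep{bllt20}.

\item \emph{Chaining over fold sizes.} A finite trace only guarantees that $k\lambda_k\lesssim1/\log n$ for some $k$, so we cannot afford to lose a factor $\log n$. We compare folds of sizes $m$ and $2m$, in the spirit of the dyadic decomposition of \citet{bkz20}. We do so only for $k\lesssim m\lesssim1/\lambda_{k+1}$, which reduces the loss to powers of $\log(1/\delta)$.

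\item \emph{Programming the penalty.} For Theorems~\ref{thm:cv} and~\ref{thm:minimax}, we show that a convex penalty can make the leading coordinates of $\hb$ equal to any suitably scaled Lipschitz function of the data (Lemma~\ref{lem:embed}).
\end{enumerate}

The proof of Theorem~\ref{thm:main} uses three lemmas, which are proved in Appendix~\ref{app:proofs}. Fix a half $H$, and let $\cF$ be generated by the observations in $H$.

\begin{lemma}\label{lem:stab}
There is an $\cF$-measurable $W\ge1$, with $\EE W$ bounded by a function of $\mu$, such that for all $I\subset I'\subset H^c$ with $|I'|\le n/4$,
\[
\EE\big[\|\hb_{/I}-\hb_{/I'}\|^2\mid\cF\big]\le W|I'|.
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Let $E\subset\RR^p$ be a subspace of dimension $k$. Let $u(y,\bx,t)$ be measurable, bounded by $2$, and continuous and nondecreasing in $t$. For a measurable function $a$, put $f_{\btheta}(y,\bx)=a(\bx)u(y,\bx,\bx^\top\btheta)$. Then
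\[
\EE\sup_{\btheta\in E}\Big|\frac1m\sum_{i=1}^mf_{\btheta}(y_i,\bx_i)-\EE f_{\btheta}(y_0,\bx_0)\Big|^2\le\frac{C(k+1)}m\,\EE a(\bx_0)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:pca}
Let $\bQ=\bI-\bP_H$. There is an absolute constant $C_1$ such that, with probability at least $1-8/n$,
\[
(\hat k+1)\big(\|\bQ\bSigma\bQ\|+\tau\big)\le C_1\delta .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
For the second claim, note that $\lambda_j+\tau\ge\delta/j$ for all $j\ge1$. Summing over $j\le1/\tau$ and using $\tr\bSigma\le1$ gives $2\ge\delta\log(1/\tau)$.

For the first claim, let $B=1$ and $\epsilon:=C_1\delta$. Since $|\PLO-\OO|\le2$, we may assume $\epsilon\le1/4$. Write $\bP=\bP_H$ and $\bQ=\bI-\bP$. As $\PLO$ is the mean over the two halves of
\[
T_H:=\frac2n\sum_{i\notin H}\phi\big(y_i,\bx_i^\top(\bP\hb+\bQ\hb_{/i})\big),
\]
it suffices to bound $\EE(T_H-\OO)^2$. Condition on $\cF$, assume the event of Lemma~\ref{lem:pca}, and write $\|\cdot\|_{L^2}$ for the conditional $L^2$ norm. Put $k=\hat k$ and $s=\epsilon/(k+1)$. Then $\|\bQ\bSigma\bQ\|\le s$ and $s\ge1/n$.

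For $I\subset H^c$ and $\btheta$ in the range $E$ of $\bP$, define
\[
\Phi(\bbeta):=\EE\phi(y_0,\bx_0^\top\bbeta),\qquad
F_i(I,\btheta):=\phi\big(y_i,\bx_i^\top(\btheta+\bQ\hb_{/I})\big)-\Phi(\btheta+\bQ\hb_{/I}).
\]
Let $Z_m(\btheta)$ be the average of $m^{-1}\sum_{i\in I}F_i(I,\btheta)$ over all $I\subset H^c$ of size $m$. Then
\[
T_H-\OO=Z_1(\bP\hb)+\frac2n\sum_{i\notin H}\big\{\Phi(\bP\hb+\bQ\hb_{/i})-\Phi(\hb)\big\}.
\]
Because $\phi(y,\cdot)$ is $1$-Lipschitz, $|\Phi(\bbeta+\bQ\bDelta)-\Phi(\bbeta)|\le\sqrt s\|\bDelta\|$ for all $\bbeta,\bDelta$. Lemma~\ref{lem:stab} therefore gives
\begin{equation}\label{eq:reduce}
\|T_H-\OO\|_{L^2}\le\big\|\sup\nolimits_E|Z_1|\big\|_{L^2}+\sqrt{Ws}.
\end{equation}
We now prove three bounds, valid when all fold sizes are at most $n/4$.

\emph{Small folds.} The difference $Z_1-Z_m$ is the average of $F_i(\{i\},\btheta)-F_i(I,\btheta)$ over pairs with $i\in I$ and $|I|=m$. With $\bDelta=\hb_{/i}-\hb_{/I}$, each term has absolute value at most $|\bx_i^\top\bQ\bDelta|+\sqrt s\|\bDelta\|$, whatever $\btheta$ is. Since $\bx_i$ is independent of $\bDelta$,
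\begin{equation}\label{eq:small}
\big\|\sup\nolimits_E|Z_1-Z_m|\big\|_{L^2}\le2\sqrt{Wsm}.
\end{equation}

\emph{Doubling a fold.} The difference $Z_m-Z_{2m}$ is the average of
\[
\frac1m\sum_{i\in I}\big\{F_i(I,\btheta)-F_i(I',\btheta)\big\}
\]
over pairs $I\subset I'$ of sizes $m$ and $2m$. Fix a pair and condition on the observations outside $I$. This fixes $\hb_{/I'}$ and $\bDelta=\hb_{/I}-\hb_{/I'}$. With $a(\bx)=\bx^\top\bQ\bDelta$, the display is the centered mean over $m$ independent observations of
\[
a(\bx)\int_0^1\dot\phi\big(y,\ \bx^\top\btheta+\bx^\top\bQ\hb_{/I'}+t\,a(\bx)\big)\,dt .
\]
By A4, $\dot\phi(y,\cdot)$ is a difference of two nondecreasing functions bounded by $2$. Their integrals are nondecreasing in $\bx^\top\btheta$, and continuous when $a(\bx)\ne0$. When $a(\bx)=0$ we replace them by zero. We have $\EE a(\bx_0)^2\le s\|\bDelta\|^2$, so Lemmas~\ref{lem:max} and~\ref{lem:stab} give
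\begin{equation}\label{eq:double}
\big\|\sup\nolimits_E|Z_m-Z_{2m}|\big\|_{L^2}\le C\sqrt{\frac{k+1}m\cdot s\cdot 2mW}\le C\sqrt{W\epsilon}.
\end{equation}
The right side does not depend on $m$.

\emph{Large folds.} Condition again on the observations outside $I$, and apply Lemma~\ref{lem:max} with $a=1$ to the two monotone parts of $\phi$. This gives
\begin{equation}\label{eq:large}
\big\|\sup\nolimits_E|Z_m|\big\|_{L^2}\le C\sqrt{(k+1)/m}.
\end{equation}

Let $m_j=2^j(k+1)$, and let $J$ be the largest index with $m_J\le1/(4s)$. Then $0\le J\le\log_2(1/\epsilon)$, $m_J\le n/4$ and $(k+1)/m_J\le8\epsilon$. Use \eqref{eq:small} at $m_0$, \eqref{eq:double} at $m_0,\dots,m_{J-1}$, and \eqref{eq:large} at $m_J$. By \eqref{eq:reduce},
\[
\|T_H-\OO\|_{L^2}\le C(J+1)\sqrt{W\epsilon}\le C\sqrt{W\epsilon}\,\log(1/\epsilon).
\]
Square and take expectations. The complement of the event in Lemma~\ref{lem:pca} adds at most $32/n\le32\delta$. \qed

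\section{Conclusion}\label{sec:conc}
For bounded error functions, strong convexity makes the out-of-sample risk estimable for arbitrary features, while a well-conditioned Gaussian design does not make it estimable for arbitrary estimators. The rate of $\PLO$ is optimal up to logarithms when there are few large eigenvalues. We have not determined the minimax mean squared error over all spectra. Theorems~\ref{thm:main} and~\ref{thm:minimax} place its order between $n^{-4/5}$ and $(\log\log n)^2/\log n$.

\appendix
\section{Technical Lemmas}
We use two published results. Below, $N$ is a covering number and $\nu$ ranges over finitely supported probability measures.

\begin{lemma}[{\citealp[Theorems 2.6.7 and 2.14.1]{vw96}}]\label{lem:vw}
(a) If the functions in $\mathcal U$ are bounded by $2$ and their subgraphs shatter no $k+1$ points, then $\sup_\nu N(2t,\mathcal U,L^2(\nu))\le(C/t)^{C(k+1)}$ for $0<t<1$.

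(b) Let $\mathcal G$ be a countable class with envelope $G$ such that $\sup_\nu N(t\|G\|_{L^2(\nu)},\mathcal G,L^2(\nu))\le(C/t)^{C(k+1)}$ for $0<t<1$. Then, for i.i.d.\ $z_i$,
\[
\EE\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^mg(z_i)-\EE g(z_1)\Big|^2\le\frac{C(k+1)}m\,\EE G(z_1)^2 .
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 7.7.1]{tropp15}}]\label{lem:tropp}
Let $\bX_i$ be independent centered symmetric matrices with $\|\bX_i\|\le L$. Let $\bV\succeq\sum_i\EE\bX_i^2$ and $v=\|\bV\|$. For $t\ge\sqrt v+L/3$,
\[
\PP\Big(\Big\|\sum_i\bX_i\Big\|\ge t\Big)\le\frac{8\tr\bV}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:stab}}
By strong convexity, both $h_{/I}(\hb_{/I'})-h_{/I}(\hb_{/I})$ and $h_{/I'}(\hb_{/I})-h_{/I'}(\hb_{/I'})$ are at least $\mu\|\hb_{/I}-\hb_{/I'}\|^2$. Adding them and using $\ell\ge0$ gives
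\begin{equation}\label{eq:energy}
2\mu\|\hb_{/I}-\hb_{/I'}\|^2\le\sum_{j\in I'\setminus I}\ell_j(\hb_{/I'}).
\end{equation}

Fix $j\in I'$ and let $I''=I'\setminus\{j\}$. By optimality, there is a subgradient $\psi$ of $\ell(y_j,\cdot)$ at $\bx_j^\top\hb_{/I''}$ such that $\hb_{/I''}$ minimizes $h_{/I'}(\bbeta)+\psi\bx_j^\top\bbeta$ over $\bTheta$. Strong convexity then gives $\|\hb_{/I'}-\hb_{/I''}\|\le|\psi|\|\bx_j\|/(2\mu)$. In the first case of A3 we have $|\psi|\le1$, and in the second $|\psi|\le2\ell_j(\hb_{/I''})^{1/2}$. In both cases,
\[
\ell_j(\hb_{/I'})\le(1+1/\mu)^2\ell_j(\hb_{/I''})+\|\bx_j\|^2/(2\mu).
\]

From $h_{/I''}(\hb_{/I''})\le h_{/I''}(\bzero)$ and A1 we get $\sum_{i\notin I''}\ell_i(\hb_{/I''})\le\sum_{i=1}^n\ell(y_i,0)$. The set $H^c\setminus I''$ contains $j$ and has at least $n/4$ elements, and the corresponding terms are identically distributed given $\cF$. Hence
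\[
\EE[\ell_j(\hb_{/I''})\mid\cF]\le U:=\frac4n\sum_{i=1}^n\EE[\ell(y_i,0)\mid\cF],\qquad\EE U\le4 .
\]
By \eqref{eq:energy}, the lemma holds with $W=1+(2\mu)^{-1}\{(1+1/\mu)^2U+(2\mu)^{-1}\}$. \qed

\subsection{Proof of Lemma~\ref{lem:max}}
Suppose that the subgraphs of the functions $u(y,\bx,\bx^\top\btheta)$, $\btheta\in E$, shatter $k+1$ points with feature vectors $\bx_1,\dots,\bx_{k+1}$. There are $c_j$, not all zero, with $\sum_jc_j\bx_j\perp E$. Let $\btheta$ pick out $\{j:c_j>0\}$, and let $\btheta'$ pick out its complement. Monotonicity gives $c_j\bx_j^\top(\btheta-\btheta')>0$ whenever $c_j\ne0$. Summing over $j$ yields a contradiction.

So Lemma~\ref{lem:vw}(a) applies. Using it with the measure proportional to $a^2d\nu$ verifies the condition of part (b) for $\{f_{\btheta}\}$, with envelope $2|a|$. By continuity, the supremum may be taken over a countable dense subset of $E$. \qed

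\subsection{Proof of Lemma~\ref{lem:pca}}
Let $\widetilde\bSigma=\EE\widehat\bSigma_H$. By A2, $\widetilde\bSigma\preceq\bSigma\preceq\widetilde\bSigma+\tau\bI$. Put
\[
\bA=(\widetilde\bSigma+72\tau\bI)^{-1/2},\qquad \bY_j=\bA\bx_j\bx_j^\top\bA\,1\{\|\bx_j\|\le R\}.
\]
Then $0\preceq\bY_j\preceq L\bI$ with $L=n/(72\log n)$. Also $\EE\bY_j\preceq\bI$ and $\tr\EE\bY_j\le1/(72\tau)$.

Apply Lemma~\ref{lem:tropp} to $\bY_j-\EE\bY_j$, $j\in H$, with $t=n/4$ and $\bV=\frac{nL}2(\EE\bY_j+\be_1\be_1^\top)$. Here $nL/2\le v\le nL$ and $\tr\bV/v\le n$. The condition on $t$ holds, and the exponent is at least $n/(36L)=2\log n$. So $\|\bA(\widehat\bSigma_H-\widetilde\bSigma)\bA\|\le1/2$ with probability at least $1-8/n$. On this event,
\[
c(\bSigma+\tau\bI)\preceq\widehat\bSigma_H+\tau\bI\preceq C(\bSigma+\tau\bI).
\]
The first inequality gives $\|\bQ\bSigma\bQ\|+\tau\le C(\hat\lambda_{\hat k+1}+\tau)$. The second gives $\hat\lambda_j+\tau\le C(\lambda_j+\tau)$ for all $j$. The definition of $\hat k$ finishes the proof. \qed

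\subsection{Proof of Theorem~\ref{thm:cv}}
Work in the setting \eqref{eq:setting}. Take $q$ \emph{atoms} $j\in[q]$, each assigned to a \emph{cell} $a(j)\in[k]$. Give atom $j$ the feature vector
\[
\bx(j)=\tfrac12(\be_{a(j)},\be_j)\in\RR^{k}\times\RR^q .
\]
All predictions from $\bTheta$ lie in $[-1,1]$, where $\ell(y,z)=\phi(y,z)=1-yz$. Restricting $\bSigma$ to the last $q$ coordinates shows that $\lambda_{k+1}$ is at most the largest probability of an atom. We encode a dataset with distinct atoms by $\bs\in\{-1,0,1\}^q$, where $s_j$ is the label of atom $j$ if it occurs and $0$ otherwise. The next lemma uses the standard construction for strongly convex interpolation \citep[see][]{thg17}.

\begin{lemma}\label{lem:embed}
Let $\bzero\in\cS\subset\{-1,0,1\}^q$. Let $g:\cS\to[-\frac18,\frac18]^k$ satisfy $g(\bzero)=\bzero$ and $\|g(\bs)-g(\bt)\|\le\|\bs-\bt\|$. Then there is a penalty $r_0$ satisfying A1 for which the R-ERM of every dataset $\bs\in\cS$ is $\bb_{\bs}:=(g(\bs),\bs)$.
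\end{lemma}

\begin{proof}
Let $\bv_{\bs}=\sum_js_j\bx(j)$ and define
\[
r(\bbeta):=\max_{\bt\in\cS}\big\{\bv_{\bt}^\top\bbeta-\|\bt\|^2/4+\mu\|\bbeta-\bb_{\bt}\|^2\big\}.
\]
At $\bbeta=\bb_{\bs}$, the term $\bs$ exceeds the term $\bt$ by
\[
\tfrac14\|\bs-\bt\|^2+\tfrac12\sum_jg_{a(j)}(\bs)(s_j-t_j)-\mu\|\bb_{\bs}-\bb_{\bt}\|^2
\ge\big(\tfrac14-\tfrac1{16}-\tfrac18\big)\|\bs-\bt\|^2\ge0 .
\]
Here we used $\|\bs-\bt\|_1\le\|\bs-\bt\|^2$, which holds for integer vectors. On $\bTheta$, the objective for the dataset $\bs$ is a constant plus $r(\bbeta)-\bv_{\bs}^\top\bbeta$. The latter is at least $-\|\bs\|^2/4+\mu\|\bbeta-\bb_{\bs}\|^2$, with equality at $\bb_{\bs}$. So $\bb_{\bs}$ is the minimizer. Finally, $r_0:=r-\mu\|\cdot\|^2$ is a maximum of affine functions, one of which is zero, and $r_0(\bzero)=0$.
\end{proof}

Now take $k=1$, so that the first feature is an intercept. Draw the atom $J_i$ uniformly from $[q]$, and draw $y_i$ independently with mean $1/2$. Parity rules are a classical way to defeat cross-validation \citep{kr99}, and Lemma~\ref{lem:embed} realizes one as an R-ERM. Take $\cS=\{-1,0,1\}^q$ and
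\[
g(\bs)=\tfrac18\prod_{j:\,s_j\ne0}(-1)^j\quad(\bs\ne\bzero).
\]
The atoms are distinct with probability at least $1-n^2/(2q)\ge0.95$. On that event, with $\chi_I=\prod_{i\in I}(-1)^{J_i}$,
\[
\OO=1-\frac{g(\bs)}4-\frac1{4q}\sum_js_j,\qquad
\CV=1-\frac{g(\bs)}2\,Y,\qquad Y:=\frac1n\sum_I\chi_I\sum_{i\in I}y_i .
\]
Unconditionally, the $\chi_I$ are independent fair signs, independent of the labels. Hence $\PP(Y\le0)\ge1/2$. When the atoms are distinct and $Y\le0$, we have $|\CV-\OO|\ge\frac1{32}-\frac n{4q}\ge\frac1{60}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
The features will reveal the sign of the estimation error in each of $k$ cells, multiplied by a common unknown sign $\rho$. The estimator uses these signs, so its risk depends on $\rho$. We hide $\rho$ with the secret sharing scheme of \citet{ito87}. Taking $c$ small forces $n$ to be large.

\emph{The distributions.} Let $\mathcal B=[k]\times[n^3]\times\{\pm1\}$. Draw $\pi_1,\dots,\pi_k$ uniformly from $[\frac14,\frac34]$ and a fair sign $\rho$, all independently. A \emph{base observation} $b=(a,\iota,y)\in\mathcal B$ has $(a,\iota)$ uniform and $\PP(y=1\mid a,\iota)=\pi_a$.

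For $S\subset\mathcal B$, let $t_a(S)$ be the posterior median of $\pi_a$ after observing the elements of $S$. If $|S|=n-k$, define the message $\bm(S)\in\{\pm1\}^k$ by
\[
m_a(S)=\rho\,\sign(\pi_a-t_a(S)).
\]
Independently for each such $S$, draw shares $\bw_{b,S}\in\{\pm1\}^k$, $b\in S$, uniformly subject to their coordinatewise product being $\bm(S)$. The atom of the base observation $b$ is $(b,(\bw_{b,S})_{S\ni b})$. Its cell is $a$ and its label is $y$. The set of all possible atoms is finite and does not depend on the draws.

Each value of $(\pi,\rho,\bw)$ defines one distribution, with $\lambda_{k+1}\le n^{-3}$. This gives the family $\mathcal P$ and a prior on it. Probabilities below include the prior.

\emph{The penalty.} A set of $n-k$ atoms with distinct base observations determines a message, by multiplying the relevant shares. Let $\cS$ consist of $\bzero$ and of all datasets of $n$ atoms, with distinct base observations, whose subsets of size $n-k$ all determine the same message $\bm$. For these datasets put $g=\bm/8$. Two of them that have $n-k$ atoms in common have the same $g$. Otherwise $\|\bs-\bt\|^2>2k\ge\|g(\bs)-g(\bt)\|^2$. Also $\|g(\bs)\|\le\|\bs\|$. So Lemma~\ref{lem:embed} provides $r_0$.

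\emph{The messages agree.} Let $S_0$ be the base sample, and put $m_a=\rho\,\sign(\pi_a-t_a(S_0))$. Let $\mathcal E$ be the event that $S_0$ has distinct elements and $\bm(S)=\bm$ for all $S\subset S_0$ of size $n-k$.

With probability at least $1-1/n-ke^{-n/(8k)}$, the elements are distinct and each cell has at least $n/(2k)$ of them. Fix such an $S_0$. After $N$ observations in cell $a$, the log-posterior of $\pi_a$ has second derivative at most $-N$. By the Brascamp--Lieb inequality its variance is at most $1/N$. One more observation multiplies the density by $\pi_a/\EE\pi_a$ or $(1-\pi_a)/(1-\EE\pi_a)$, and so changes it by at most $2/\sqrt N$ in total variation.

Every $S\subset S_0$ of size $n-k$ has at least $n/(4k)$ elements per cell. Its posterior for $\pi_a$ is therefore within $\alpha:=4k^{3/2}n^{-1/2}$ of that of $S_0$. If $F_a$ is the posterior distribution function given $S_0$, then $|F_a(t_a(S))-\frac12|\le\alpha$ for all these $S$. Hence all messages equal $\bm$ unless $|F_a(\pi_a)-\frac12|\le\alpha$ for some $a$, which has probability at most $2k\alpha$. For small $c$ we obtain $\PP(\mathcal E^c)\le0.05$.

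\emph{The sign is hidden.} Suppose $S_0$ has distinct elements. For $S\not\subset S_0$ at least one share is unobserved, so the observed ones are independent and uniform. Thus, given $S_0$, the law of the observed shares depends on $(\pi,\rho)$ only through the messages $\bm(S)$ with $S\subset S_0$.

Generate an ideal dataset by replacing all these messages with $\bm$. (If $S_0$ has repeats, let the ideal dataset be $S_0$.) It can be coupled to equal $\cD$ on $\mathcal E$. Given $S_0$, the signs of $\pi_a-t_a(S_0)$ are independent and fair. So $(S_0,\bm)$, and hence the ideal dataset, is independent of $\rho$. It follows that any guess of $\rho$ from $\cD$ is correct with probability at most $0.55$.

\emph{The risk reveals the sign.} On $\mathcal E$,
\[
\OO=A-\frac\rho{8k}\sum_{a=1}^k|\pi_a-t_a(S_0)|-\xi,\qquad
A:=1-\frac1{16k}\sum_{a=1}^km_a\big(2t_a(S_0)-1\big).
\]
Here $A$ is computable from $\cD$, and $0\le\xi\le n^{-2}$ is the contribution of the last $q$ coordinates. If cell $a$ has $N$ observations, then for $\gamma>0$ Stirling's formula gives
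\[
\PP\big(|\pi_a-t_a(S_0)|\le\gamma\mid N\big)\le4\gamma\sum_{j=0}^N\max_{0\le x\le1}\binom Njx^j(1-x)^{N-j}\le C\gamma\sqrt{N+1}.
\]
Since $\EE N=n/k$, we can choose $\gamma=c'\sqrt{k/n}$ so that the unconditional probability is at most $0.01$. By Markov's inequality, with probability at least $0.98$ at least half of the cells have $|\pi_a-t_a(S_0)|>\gamma$.

Suppose that this event and $\mathcal E$ hold, and that $|T-\OO|<\gamma/32$. Since $n^{-2}\le\gamma/32$, we then have $\sign(A-T)=\rho$. Therefore $\PP(|T-\OO|<\gamma/32)\le0.55+0.05+0.02<3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We place $d=p/2$ decoding problems inside $\bSigma$, which are independent given the first $d$ features. Each is ambiguous with probability of order at least $1/n$, and the estimator selects an ambiguous one. The use of exponentially many well separated candidates follows \citet{gastpar24b}. The likelihood ratio bounds are in the style of \citet{ppv10}.

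\begin{lemma}\label{lem:code}
Fix $\bXi\in\RR^{n\times d}$ with $\|\bXi\|\le C$ and $n/2\le\|\bXi\|_F^2\le2n$. Draw $\kappa$ uniformly from $[2n]$ and put $M=\lceil e^\kappa\rceil$. Draw a codebook $\bb_0,\dots,\bb_M$ of independent $N(\bzero,\bI_d)$ vectors and a uniform index $J$. Let $\bzeta=\bXi\bb_J+\bw$ with $\bw\sim N(\bzero,\bI_n)$. Call the problem \emph{ambiguous} if the largest posterior probability of an index, given $\bzeta$ and the codebook, lies in $[\frac1{220},\frac12]$. For large $n$, this happens with probability at least $1/(16n)$.
\end{lemma}

\begin{proof}
By symmetry take $J=0$. Let $\Lambda_a$ be the log-likelihood ratio of $N(\bXi\bb_a,\bI)$ to $N(\bzero,\bI+\bXi\bXi^\top)$ at $\bzeta$. The posterior probabilities are proportional to $e^{\Lambda_a}$. Let $\bK=\bXi\bXi^\top(\bI+\bXi\bXi^\top)^{-1}$, with eigenvalues $h_i\in[0,1]$. Then $\tr\bK\ge cn$, and so $\tr\bK^2\ge cn$. We have
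\[
\Lambda_0=\tfrac12\log\det(\bI+\bXi\bXi^\top)+\tfrac12\bzeta^\top(\bI+\bXi\bXi^\top)^{-1}\bzeta-\tfrac12\|\bw\|^2 .
\]
The first term lies in $[cn,n]$, and both quadratic forms are $\chi^2_n$. Hence $\Lambda_0\in[0,2n-4]$ with probability $1-O(1/n)$.

Given $\bzeta$, the vector $\bXi\bb_0$ is Gaussian with covariance $\bK$, and $\Lambda_0$ is a constant minus $\frac12\|\bzeta-\bXi\bb_0\|^2$. Its conditional characteristic function has modulus at most
\[
\prod_i(1+h_i^2t^2)^{-1/4}\le(1+t^2)^{-\tr\bK^2/4}.
\]
By Fourier inversion, its conditional density $f$ is at most $C/\sqrt n$. Let $F$ be the corresponding distribution function. Since $F(\Lambda_0)$ is uniform, the event
\[
F(\Lambda_0)\ge1/2,\qquad\Lambda_0+3\le\kappa\le\Lambda_0+4
\]
has probability at least $\frac14\cdot\frac1{2n}$. Condition on a value of $(\bzeta,\bb_0,\kappa)$ in this event.

By Bayes' formula, $\Lambda_1,\dots,\Lambda_M$ are i.i.d.\ with density $e^{-t}f(t)$. The probability that one of them exceeds $\Lambda_0$ is at most $CMe^{-\Lambda_0}/\sqrt n=O(n^{-1/2})$. The sum $\sum_{a\ge1}e^{\Lambda_a}1\{\Lambda_a\le\Lambda_0\}$ has mean $MF(\Lambda_0)\in[M/2,M]$ and variance at most $CMe^{\Lambda_0}/\sqrt n\le CM^2/\sqrt n$. So, with probability at least $1/2$, the index $0$ is the most likely one and $\sum_{a\ge1}e^{\Lambda_a}\in[M/4,2M]$. Its posterior probability then lies between $(1+4e^4)^{-1}\ge\frac1{220}$ and $(1+e^3/4)^{-1}\le\frac12$.
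\end{proof}

Draw $d$ independent codebooks and indices as in Lemma~\ref{lem:code}, and let $\bb^{(j)}$ be the selected word of codebook $j$. Define a feature vector by
\[
\bx=p^{-1/2}(\sqrt d\,\bxi,\zeta_1,\dots,\zeta_d),\qquad\zeta_j=\bxi^\top\bb^{(j)}+w_j,
\]
where $\bxi\sim N(\bzero,\bI_d/d)$ and the $w_j\sim N(0,1)$ are independent. Let $\bG$ have rows $\bb^{(j)\top}/\sqrt d$. Then
\[
p\bSigma=\bA\bA^\top,\qquad\bA=\begin{pmatrix}\bI&0\\ \bG&\bI\end{pmatrix}.
\]
With probability $1-o(1)$ we have $\|\bG\|\le3$. In that case $\|\bA\|\le4$ and $\|\bA^{-1}\|\le4$, so $\bSigma$ satisfies the stated bounds.

The codebooks contain at most $e^{3n}$ words in total. For independent standard Gaussian vectors $\bb,\bb'\in\RR^d$, $L>1$ and $0<\eta<1$,
\[
\PP(\|\bb\|>L\sqrt d)\le e^{-(L-1)^2d/2},\qquad\PP(\|\bb-\bb'\|^2\le\eta d)\le(e\eta/2)^{d/2}.
\]
So there are $L$ and $\eta$, depending only on $\gamma_0$, such that with probability $1-o(1)$ all words have norm at most $L\sqrt d$ and all pairs have squared distance at least $\eta d$. Call such codebooks \emph{regular}.

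The matrix $\bXi$ with rows $\bxi_i^\top$ satisfies the hypotheses of Lemma~\ref{lem:code} with probability $1-o(1)$. Given $\bXi$, the $d$ decoding problems are independent. Hence at least one is ambiguous with probability at least
\[
(1-o(1))\Big\{1-\big(1-\tfrac1{16n}\big)^d\Big\}\ge2c_1
\]
for some $c_1>0$. By averaging and Markov's inequality, we can fix regular codebooks under which this probability is at least $c_1$ and $\PP(\|\bG\|>3)=o(1)$. The indices remain random and define a prior on $\bSigma$.

The estimator finds the first ambiguous problem $j$ and its most likely word $\hat\bb$. It returns $\hb=\sqrt p\,(-\hat\bb/\sqrt d,\be_j)$, or $\bzero$ if no problem is ambiguous. Thus $\|\hb\|^2\le(L^2+1)p$. When some problem is ambiguous, $\bx_0^\top\hb=\bxi_0^\top(\bb^{(j)}-\hat\bb)+w_{0j}$, and so
\[
\OO=2+\|\bb^{(j)}-\hat\bb\|^2/d .
\]
The posterior of the indices given $\cD$ is a product over the $d$ problems. Therefore $\OO=2$ with posterior probability in $[\frac1{220},\frac12]$, and $\OO\ge2+\eta$ otherwise. Under the prior, every $T$ has $\PP(|T-\OO|\ge\eta/2)\ge c_1/220$. Discarding the event $\|\bG\|>3$ leaves at least $c_1/440$ for large $n$, so some admissible $\bSigma$ has error probability at least $c_1/440$. \qed

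\end{document}
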